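# Maximum Constraint Satisfaction beyond Diamonds: No Finite Lattice Simulates All the Others

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum constraint satisfaction problem (Max CSP) is tractable when all allowed predicates are supermodular on a lattice. Krokhin and Larose proved this for diamonds, the lattices of height two, by replacing each constraint with a fixed piece of a flow network. In this sense the two-element lattice simulates every diamond. We ask whether some finite lattice simulates all finite lattices, and show that none does. For every $d$ we construct a finite set of unary and binary predicates, supermodular on a finite lattice, that cannot be simulated by gadgets made of supermodular predicates on any finite lattice of height at most $d$. The gadgets may use arbitrary arities, auxiliary variables, additive constants and randomized encodings of the domain. In particular, some tractable Max CSP has no gadget reduction to Min Cut. We also prove a partial converse: every individual supermodular instance has a network of implications whose minimum cut equals the least weight of violated constraints.

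**Keywords:** maximum constraint satisfaction problem, supermodularity, lattice order, gadgets, minimum cut

## 1 Introduction

In the maximum constraint satisfaction problem one seeks an assignment that satisfies as many of the given constraints as possible. This paper concerns the relations between its tractable cases. We begin with the definitions. A *predicate* on a finite set $D$ is a function $f:D^n\to\{0,1\}$.

**Definition 1.** *Let $\mathcal F$ be a finite set of predicates on $D$. An instance of* Max CSP($\mathcal F$) *is a list of constraints $f_i(\mathbf x_i)$ with weights $\varrho_i\ge0$, where $f_i\in\mathcal F$ and $\mathbf x_i$ is a tuple of variables. The goal is to minimize the* deficiency $\sum_i\varrho_i(1-f_i(\mathbf x_i))$.

The main source of tractability is supermodularity on a lattice (see Section 2). Several supermodular cases were solved by one method, which replaces each variable by a few nodes and each constraint by a small network, and then computes a minimum cut. This works for the Boolean domain [3], for 2-monotone predicates on any lattice [2], and for all supermodular predicates on diamonds [10].

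Krokhin and Larose [10] also showed that different lattices on the same set give, up to duality, incomparable classes of supermodular predicates. So no lattice can be dismissed on the ground that its predicates belong to another one. Yet their algorithm disposes of all diamonds by *translating* their predicates to the two-element lattice. We study how far such translations can go.

**Definition 2.** *A* gadget *over a finite lattice $\mathcal K$ is a function $G(\mathbf x)=\min_{\mathbf y}g(\mathbf x,\mathbf y)+c$, where $c$ is a constant and $g$ is the deficiency of an instance whose predicates are supermodular on $\mathcal K$.*

*The lattice $\mathcal K$* simulates *$\mathcal F$ if there are an integer $B$, random maps $\mathrm{enc}:D\to\mathcal K^B$ and $\mathrm{dec}:\mathcal K^B\to D$, and a gadget $G_f$ for each $f\in\mathcal F$, such that*
$$\mathbb E\,G_f(\mathrm{enc}(\mathbf a))\le 1-f(\mathbf a)\qquad\text{and}\qquad \mathbb E\,[1-f(\mathrm{dec}(\mathbf b))]\le G_f(\mathbf b)$$
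*for all tuples $\mathbf a$ over $D$ and $\mathbf b$ over $\mathcal K^B$. The same map is applied to all entries of a tuple.*

Replacing every constraint by its gadget then preserves the optimum. The definition is modelled on Iwamasa's network representations [8] and on valued pp-constructions [1].

*Example 1.* Cut functions of networks, with any number of auxiliary nodes, are gadgets over the two-element lattice. The construction in [10] amounts to a simulation by this lattice in which enc records the truth values of the assertions $x\sqsubseteq a$ and $\neg(x\sqsupseteq a)$.

**Problem 1.** Is there a finite lattice that simulates every finite set of predicates which is supermodular on some finite lattice?

We answer in the negative. Indeed, all finite lattices of height at most $d$ together do not suffice, for any $d$. This is a statement about gadgets, and it does not exclude reductions of other kinds.

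The closest earlier results concern cost functions with more than two values. Živný, Cohen and Jeavons [12] found a submodular function of four Boolean variables that no network expresses. Iwamasa [8] showed that re-encoding the Boolean domain helps only for monotone functions, and proved non-representability results for $k$-submodular functions under particular encodings. To our knowledge, no tractable set of *predicates* was known to lack a network representation. Our lower bound also applies to gadgets over non-distributive lattices, with no bound on their width or on the arities used.

The paper is organized as follows. Section 2 contains preliminaries. Section 3 describes supermodular predicates on arbitrary finite lattices. In Section 4 we construct the hard lattices, and in Section 5 we prove the lower bound. Section 6 shows that a network always exists if it may depend on the instance.

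## 2 Preliminaries

All lattices are finite. We write $\sqsubseteq,\sqcap,\sqcup$ for the order, meet and join, and $0,1$ for the extreme elements. The *height* of a lattice is the largest number of strict inequalities in a chain. Products are ordered coordinatewise, and different variables may range over different lattices. We put $[m]=\{1,\dots,m\}$, and write $\mathbf 1(P)$ for the truth value of a statement $P$.

**Definition 3.** *A real function $f$ on a lattice is* supermodular *if $f(a)+f(b)\le f(a\sqcap b)+f(a\sqcup b)$ for all $a,b$. It is* submodular *if $-f$ is supermodular, and* modular *if it is both.*

An $n$-ary predicate is supermodular on $\mathcal L$ if it is supermodular as a function on $\mathcal L^n$. Its satisfying tuples then form a sublattice. Predicates of the form $(\mathbf x\sqsubseteq\mathbf a)\vee(\mathbf y\sqsupseteq\mathbf b)$, possibly with one disjunct omitted, are called *2-monotone* and are supermodular [2].

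Submodularity is preserved by non-negative sums, by composition with lattice homomorphisms, and by minimization over some of the variables [11]. If $h\ge0$ is submodular, then its zeros form a sublattice, and
$$h(z\sqcap r)\le h(z)\quad\text{whenever } h(r)=0. \tag{1}$$

**Theorem 1 ([9]).** *If $\mathcal F$ is supermodular on a lattice, then* Max CSP($\mathcal F$) *is solvable in polynomial time.*

**Theorem 2 ([4], see also [5]).** *If $g'\le g$ on a finite distributive lattice, with $g'$ supermodular and $g$ submodular, then $g'\le\lambda\le g$ for some modular $\lambda$.*

Let $f$ be a supermodular predicate that is satisfied by the top element. Write $u^+$ for the least satisfying element above $u$. Then $(u\sqcup v)^+=u^+\sqcup v^+$. We use the following exchange property repeatedly.

**Lemma 1.** *If $u^+\not\sqsubseteq u\sqcup v$, then $v^+\sqsubseteq v\sqcup u^+$.*

*Proof.* The element $u^+\sqcap(u\sqcup v)$ is above $u$ and strictly below $u^+$, so it violates $f$. Supermodularity for the pair $u^+$, $u\sqcup v$ shows that their join $u^+\sqcup v$ satisfies $f$. □

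## 3 The structure of supermodular predicates

Supermodular predicates on diamonds were listed in [10]. In each of them, at most one variable does more than take part in comparisons with constants. We show that this feature persists on all lattices. First we normalize.

**Lemma 2.** *If $f$ is a satisfiable supermodular predicate, then*
$$1-f(\mathbf x)=(1-f'(\mathbf x))+\mathbf 1(\mathbf x\not\sqsupseteq\mathbf b)+\mathbf 1(\mathbf x\not\sqsubseteq\mathbf a)$$
*for some $\mathbf a,\mathbf b$ and some supermodular predicate $f'$ with $f'(0)=f'(1)=1$.*

*Proof.* Let $\mathbf b$ be the least satisfying tuple, and put $f_1=f+\mathbf 1(\mathbf x\not\sqsupseteq\mathbf b)$. This is a predicate with $f_1(0)=1$. We check its supermodularity at a pair $\mathbf x,\mathbf y$.

If both tuples are above $\mathbf b$, the inequality is inherited from $f$. If only $\mathbf x$ is, we need $f(\mathbf x)\le f(\mathbf x\sqcup\mathbf y)$, which is again the inequality for $f$. If neither is, the previous case gives $f(\mathbf b\sqcup\mathbf x\sqcup\mathbf y)=1$, since both $\mathbf b\sqcup\mathbf x$ and $\mathbf b\sqcup\mathbf y$ satisfy $f$. Hence $f_1(\mathbf x\sqcup\mathbf y)=1=f_1(\mathbf x\sqcap\mathbf y)$.

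Now apply the dual construction to $f_1$. □

**Theorem 3.** *Every supermodular predicate $f$ on $\mathcal K_1\times\dots\times\mathcal K_n$ with $f(0)=f(1)=1$ has one of the following forms:*

1. *$(\mathbf x\sqsubseteq\mathbf a)\vee(\mathbf x\sqsupseteq\mathbf b)$;*
2. *$(x_i\in U)\wedge[(x_i\sqsubseteq a')\vee(\mathbf y\sqsupseteq\mathbf b)]\wedge[(\mathbf y\sqsubseteq\mathbf a)\vee(x_i\sqsupseteq b')]$, where $U\subseteq\mathcal K_i$ and $\mathbf y$ lists the variables other than $x_i$;*
3. *a conjunction of clauses $(x_i\sqsubseteq a_i)\vee(x_j\sqsupseteq b_j)$, with $i,j$ taken from a fixed set of three indices.*

*Example 2.* The third form does occur. On the chain $0<1<2$, forbid each of $(x_1,x_2)$, $(x_2,x_3)$, $(x_3,x_1)$ to equal $(2,0)$. These three 2-monotone conditions fail on disjoint sets, so their conjunction is supermodular.

*Proof of Theorem 3.* Split the variables into two blocks, with values $x$ and $y$. Write $(x,0)^+=(\bar x,\varphi(x))$ and $(0,y)^+=(\psi(y),\bar y)$. Since $^+$ preserves joins,
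$$f(x,y)=1\iff \bar x=x,\quad \bar y=y,\quad \varphi(x)\sqsubseteq y,\quad \psi(y)\sqsubseteq x. \tag{2}$$

**Claim 1.** *There are $a',b$ such that $\varphi(x)=0$ for $x\sqsubseteq a'$ and $\varphi(x)=b$ otherwise. Likewise, there are $a,b'$ such that $\psi(y)=0$ for $y\sqsubseteq a$ and $\psi(y)=b'$ otherwise.*

If $\varphi(x)\ne0$, then Lemma 1 for $(x,0)$ and $(x',0)$ gives $\varphi(x')\sqsubseteq\varphi(x)$ for every $x'$. So $\varphi$ has at most one non-zero value. As $\varphi$ preserves joins and $0$, its zeros are the elements below some $a'$. The argument for $\psi$ is the same.

Call a set of variables *free* if every assignment to it extends to a satisfying tuple. Thus the second block is free exactly when $\bar y=y$ for all $y$. Subsets of free sets are free.

**Claim 2.** *If neither block is free, then $f$ has form 1.*

Fix $x_0$ with $\bar x_0\ne x_0$. For any $y$ with $\bar y\ne y$, Lemma 1 applies to $(x_0,0)$ and $(0,y)$ in both orders. It gives $\bar x_0\sqsubseteq x_0\sqcup\psi(y)$ and $\bar y\sqsubseteq y\sqcup\varphi(x_0)$. Therefore
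$$y\not\sqsubseteq a,\qquad b'\not\sqsubseteq x_0,\qquad \varphi(x_0)=b,\qquad y\not\sqsupseteq b .$$
Conversely, if $y\not\sqsubseteq a$, then $\psi(y)=b'\not\sqsubseteq x_0$, and Lemma 1 gives $b=\varphi(x_0)\sqsubseteq\bar y$. So $\bar y=y$ if and only if $y\sqsubseteq a$ or $y\sqsupseteq b$. Symmetrically, $\bar x=x$ if and only if $x\sqsubseteq a'$ or $x\sqsupseteq b'$. Now (2) says that $(x,y)\sqsubseteq(a',a)$ or $(x,y)\sqsupseteq(b',b)$, which proves the claim.

Every tuple is a join of tuples with at most one non-zero entry. Since $^+$ preserves joins, each minimal non-free set has at most two variables. If two such sets are disjoint, Claim 2 applies. If all of them contain some $x_i$, then the remaining variables form a free block, and (2) gives form 2.

Otherwise the minimal non-free sets are the three pairs in a set of three variables. Then all single variables are free, and $f$ depends only on these three. Let $u$ have entry $x_i$ in position $i$ and $0$ elsewhere, and let $j\ne i$. By Claim 1 for the block $\{x_i\}$, the $j$th entry of $u^+$ is $0$ if $x_i\sqsubseteq a_i$, and is a constant otherwise. By Claim 1 for the block $\{x_j\}$, that constant is either $0$ or an element $b_j$ independent of $i$. This gives form 3. □

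## 4 A family of lattices

Our lattices come from systems of words with the switching property of Hoffman's abstract networks [6]. Hoffman related such systems to lattices in [7].

**Construction.** Fix $m\ge1$. Let $I,J$ range over the subsets of $[m]$, and let $i,j$ range over $\{0,1,\dots,m\}$. Take *terminal* letters $p_{I,j}$, $q_{i,J}$ and *inner* letters $\alpha_I$, $\beta_J$. The *basic words* are

- $p_{I,j}\,\alpha_I\,\beta_J\,q_{i,J}$, when $i\notin I$ and $j\notin J$;
- $p_{I,j}\,q_{i,J}$, when exactly one of $i\in I$ and $j\in J$ holds.

A *prefix* is a $p$-letter followed by a possibly empty word of inner letters. A *suffix* is a possibly empty word of inner letters followed by a $q$-letter. For a prefix $\pi$, let $\langle\pi\rangle$ be the set of suffixes $\sigma$ such that $\pi\sigma$ contains a basic word as a subsequence. This set depends only on the subsequences of $\pi$ of length at most three, so there are finitely many such sets.

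Let $\mathcal L_m$ consist of all their unions, including the empty union, ordered by inclusion. It is a lattice. The join is union, and $z\sqcap z'$ is the union of the sets $\langle\pi\rangle$ contained in $z\cap z'$.

For an inner letter $e$, define a unary predicate $f_e$ on $\mathcal L_m$ by either of the conditions

- (i) $e\sigma\in z$ implies $\sigma\in z$, for every suffix $\sigma$;
- (ii) $\langle\pi\rangle\subseteq z$ implies $\langle\pi e\rangle\subseteq z$, for every prefix $\pi$.

They are equivalent because $\sigma\in\langle\pi e\rangle$ means the same as $e\sigma\in\langle\pi\rangle$.

**Proposition 1.** *Each $f_e$ is supermodular on $\mathcal L_m$.*

*Proof.* The satisfying elements are closed under joins by (i), and under meets by (ii). It remains to exclude the case $f_e(z)=1$, $f_e(z\sqcap z')=f_e(z\sqcup z')=0$.

The failure at the meet gives $\langle\pi\rangle\subseteq z$ and $\sigma\in\langle\pi e\rangle\setminus\langle\pi\rangle$. The failure at the join gives $\pi',\sigma'$ with $e\sigma'\in\langle\pi'\rangle\subseteq z\cup z'$ and $\sigma'\notin z\cup z'$. Thus both $\pi e\sigma$ and $\pi'e\sigma'$ contain basic words that use the displayed $e$.

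Suppose that $e=\alpha_I$; the case $e=\beta_J$ is symmetric. Then $\pi$ starts with some $p_{I,j}$, and $\sigma'$ contains some $\beta_Jq_{i,J}$ with $i\notin I$. So $\pi e\sigma'$ contains a basic word, namely the long one if $j\notin J$ and the short one if $j\in J$. Hence $\sigma'\in\langle\pi e\rangle\subseteq z$, a contradiction. □

For a $q$-letter $q$, let $M_q$ be the greatest element of $\mathcal L_m$ that does not contain the suffix $q$. Consider the instance with a variable $z$, a variable $x_t$ for each terminal $t$, and the unit-weight constraints
$$f_e(z),\qquad (x_p\sqsubseteq0)\vee(z\sqsupseteq\langle p\rangle),\qquad (z\sqsubseteq M_q)\vee(x_q\sqsupseteq1) \tag{3}$$
for all $e,p,q$. Let $\mathcal F_m$ consist of these predicates together with $x\sqsubseteq0$ and $x\sqsupseteq1$. All of them are at most binary and supermodular on $\mathcal L_m$.

For a set $S$ of terminals, let $H(S)$ be the least deficiency of (3) when $x_t=1$ for $t\in S$ and $x_t=0$ for $t\notin S$. Say that $U$ is *separated from $W$ at cost $k$* if $H(S)\le k$ for some $S\supseteq U$ disjoint from $W$.

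**Proposition 2.** *The function $H$ vanishes on the set of all terminals. Moreover, for all $I,J,i,j$:*

- **(H1)** *$H(S)\ge1$ if $p_{I,j}\in S$, $q_{i,J}\notin S$, $i\notin I$ and $j\notin J$;*
- **(H2)** *$\{p_{I,j}:j\in J\}$ is separated from $\{q_{i,J}:i\in I\}$ at cost $0$;*
- **(H3)** *$\{p_{I,j}:j\notin J\}$ is separated from $\{q_{i,J}:i\notin I\}$ at cost $1$;*
- **(H4)** *$\{p_{I,0},p_{I,j}\}$ is separated from $\{q_{0,J}:J\not\ni j\}$ at cost $1$;*
- **(H5)** *$\{p_{I,0}:I\not\ni i\}$ is separated from $\{q_{0,J},q_{i,J}\}$ at cost $1$.*

*Proof.* In (H1), a value $z$ satisfying all constraints would contain $\alpha_I\beta_Jq_{i,J}$. It would then contain $\beta_Jq_{i,J}$, and then $q_{i,J}$, which is forbidden.

For the other statements, let $U$ be a set of $p$-letters and $W$ a set of $q$-letters. Let $E$ be a set of inner letters meeting every basic word from $U$ to $W$. Let $z$ be the union of all $\langle\pi\rangle$ such that $\pi$ starts in $U$ and avoids $E$. Let $S$ consist of $U$ and the $q$-letters outside $W$. Only the constraints $f_e(z)$ with $e\in E$ can fail, so $H(S)\le|E|$.

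Take $E=\emptyset$ for the first statement and (H2), take $E=\{\alpha_I\}$ for (H3) and (H4), and take $E=\{\beta_J\}$ for (H5). □

## 5 No lattice is universal

Fix $d\ge1$. Choose $T$ with $\eta=1+\frac12+\dots+\frac1T\ge4d$, and put $m=(4d+25)T$.

**Theorem 4.** *No finite lattice of height at most $d$ simulates $\mathcal F_m$.*

We first put a hypothetical simulation into a convenient form. This is where Theorem 3 is used.

**Lemma 3.** *Suppose that a lattice $\mathcal K$ of height at most $d$ simulates $\mathcal F_m$. Then there is a function $h$ of* large *variables $v$, ranging over lattices of height at most $d$, and* small *variables $w$, ranging over lattices of height at most $6$, with the following properties.*

- *(a) The terminals are large variables over $\{0,1\}$, and $H(S)$ is the minimum of $h$ over the assignments in which exactly the terminals in $S$ have value $1$.*
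- *(b) $h=\sum_v h_v$, where each $h_v$ is non-negative, submodular, and of the form $h_v(\mathbf z)=\sum_w\varphi_{v,w}(\mathbf z(v),\mathbf z(w))$.*

*Proof. Step 1: removing the encoding* (compare [8]). Replace the constraints (3) by their gadgets, and minimize over the block that encodes $z$. This gives a submodular function $G$ with one argument in $\mathcal K^B$ for each terminal.

For a fixed outcome of enc, put
$$o=\mathrm{enc}(1),\quad o^-=\mathrm{enc}(0)\sqcap o,\quad o^+=\mathrm{enc}(0)\sqcup o,\quad \theta^\pm=\Pr[\mathrm{dec}(o^\pm)=0].$$
The gadget for $x\sqsupseteq1$ shows that $\mathrm{dec}(o)=1$ always. The gadget $G_0$ for $x\sqsubseteq0$ gives
$$2-\theta^--\theta^+\le G_0(o^-)+G_0(o^+)\le G_0(\mathrm{enc}(0))+G_0(\mathrm{enc}(1)),$$
so $\mathbb E(\theta^-+\theta^+)\ge1$.

Let $G^\pm(S)$ be the value of $G$ with $o$ on $S$ and $o^\pm$ elsewhere. Decoding shows that $G^\pm(S)\ge\theta^\pm H(S)$. Submodularity, applied to the encodings of $S$ and of the set of all terminals, gives $\mathbb E[G^-(S)+G^+(S)]\le H(S)$. Hence $G^\pm=\theta^\pm H$ for every outcome of enc.

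Choose an outcome and a sign with $\theta^\pm>0$, and reverse the order of $\mathcal K$ if the sign is $+$. Then $0\mapsto o^\pm$, $1\mapsto o$ is a lattice homomorphism. Substitute it for each terminal and divide by $\theta^\pm$. The result is a supermodular instance whose deficiency, plus a constant, satisfies (a). All its variables will be large.

*Step 2: separating the large variables.* By Lemma 2 and Theorem 3, we may assume that each constraint depends on at most one *central* variable and at most three blocks $\mathbf y$, and that a block enters only through a pair of bits
$$\chi(\mathbf y)=(\mathbf 1(\mathbf y\not\sqsubseteq\mathbf a),\ \mathbf 1(\mathbf y\sqsupseteq\mathbf b)).$$
The cost $g=1-f$ is non-decreasing in the first bit and non-increasing in the second.

The map $\chi$ is monotone, and its image $\Delta$ is a chain or all of $\{0,1\}^2$. There is a lattice homomorphism $s$ from $\Delta$ with $\chi\circ s=\mathrm{id}$. For a chain, use $0$, $1$ and a preimage of the middle element, as needed. For the square, use preimages of $(1,0)$ and $(0,1)$ together with their meet and join.

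For each block, introduce $\delta=(\delta_1,\delta_2)\in\Delta$ and substitute $s(\delta)$ for $\mathbf y$ in $g$. For every variable $y_k$ of the block, add the submodular terms
$$\mathbf 1(y_k\not\sqsubseteq a_k)(1-\delta_1)\qquad\text{and}\qquad\delta_2\,\mathbf 1(y_k\not\sqsupseteq b_k),$$
with the weight of the constraint. The choice $\delta=\chi(\mathbf y)$ recovers the old cost. No choice does better: either an added term is positive, or the monotonicity of $g$ in the bits applies.

Combine the at most three pairs $\delta$ of a constraint into one small variable. It ranges over a sublattice of $\{0,1\}^6$. The resulting function $h$ satisfies (a), and each of its terms involves one small variable and at most one large variable.

*Step 3: making the parts non-negative.* Group the terms as $h=\sum_v g_v$ according to their large variable. Place the constant, and the terms with no large variable, arbitrarily. Let $\Phi_v$ be the minimum of $g_v$ over $v$. The $\Phi_v$ are submodular on the distributive lattice of assignments to the small variables, and $\sum_v\Phi_v\ge0$ because $H\ge0$.

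There are modular $\lambda_v\le\Phi_v$ with $\sum_v\lambda_v=0$. Indeed, Theorem 2 gives $\lambda_1$ between $-\sum_{v\ne1}\Phi_v$ and $\Phi_1$, and we continue inductively with $\Phi_2+\lambda_1,\Phi_3,\dots$. A modular function on a product is a sum of unary functions, so $h_v=g_v-\lambda_v$ satisfies (b). □

A *random set* $J\subseteq[m]$ will be drawn as follows. Choose $s\in[T]$ with probability $1/(s\eta)$, and then choose $J$ uniformly among the sets of size $s$. Put
$$\gamma=\frac{dT}{m}+\frac d\eta+\frac{6T}{m-T}<\frac12 .$$
The next lemma says that omitting a random set from a long join has a limited effect on $h$.

**Lemma 4.** *Let $h$ be as in Lemma 3. Let $\mathbf a_1,\dots,\mathbf a_m$ be assignments, and put $\mathbf a=\bigsqcup_{j\in[m]}\mathbf a_j$ and $\mathbf a^J=\bigsqcup_{j\in[m]\setminus J}\mathbf a_j$. Let $\mathbf r_J$ $(J\subseteq[m])$ be zeros of $h$ that increase with $J$. Then, for a random set $J$,*
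$$\mathbb E\,[h(\mathbf a\sqcap\mathbf r_J)-h(\mathbf a^J\sqcap\mathbf r_J)]\le\gamma\,h(\mathbf a).$$

*Proof.* We prove the inequality for each $h_v$. Define the *excess*
$$\varepsilon_w(\mathbf z)=\varphi_{v,w}(\mathbf z(v),\mathbf z(w))-\min_\delta\varphi_{v,w}(\mathbf z(v),\delta)\ge0 .$$
The sum of these minima over $w$ is a value of $h_v$, so $\sum_w\varepsilon_w(\mathbf z)\le h_v(\mathbf z)$.

Let $b$ be the value at $v$ of some zero of $h$. Let $\mu_w(b)$ be the maximum of $\varepsilon_w(\mathbf a\sqcap\mathbf r)$ over the zeros $\mathbf r$ with $\mathbf r(v)=b$. We claim that
$$\sum_w\mu_w(b)\le h_v(\mathbf a). \tag{4}$$
Form an assignment $\mathbf r^*$ with $\mathbf r^*(v)=b$ by copying each $\mathbf r^*(w)$ from a zero that attains $\mu_w(b)$. Each copied value minimizes $\varphi_{v,w}(b,\cdot)$, so $h_v(\mathbf r^*)=0$. The left side of (4) is $\sum_w\varepsilon_w(\mathbf a\sqcap\mathbf r^*)\le h_v(\mathbf a\sqcap\mathbf r^*)$, and (1) proves the claim.

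By the bound on heights, $\mathbf a(v)$ is the join of the $\mathbf a_j(v)$ over a set $N_v$ of at most $d$ indices. Choose sets $N_w$ of size at most $6$ in the same way. Call $J$ *bad* if it meets $N_v$, or if $\mathbf r_{J\setminus\{j\}}(v)\ne\mathbf r_J(v)$ for some $j\in J$.

The first event has probability at most $dT/m$. For the second, add the elements of $[m]$ to an empty set in random order. Let $\pi_s$ be the probability that the $s$th addition changes the value of $\mathbf r$ at $v$. Then $\sum_s\pi_s\le d$. Given $|J|=s$, the second event has probability at most $s\pi_s$, so its overall probability is at most $d/\eta$. For bad $J$, the difference $h_v(\mathbf a\sqcap\mathbf r_J)-h_v(\mathbf a^J\sqcap\mathbf r_J)$ is at most $h_v(\mathbf a)$ by (1).

If $J$ is not bad, the two assignments agree at $v$ and at every $w$ with $N_w\cap J=\emptyset$. So the difference is at most
$$\sum_{w:\,N_w\cap J\ne\emptyset}\varepsilon_w(\mathbf a\sqcap\mathbf r_J)\ \le\ \sum_{j\in J}\ \sum_{w:\,j\in N_w}\mu_w(\mathbf r_{J\setminus\{j\}}(v)).$$
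The right side is non-negative for every $J$. Its mean over all sets of size $s$ is $s$ times the mean of the inner sum, when we first choose $J\setminus\{j\}$ and then choose $j$ outside it. Each $w$ is counted for at most $6$ of the $m-s+1$ choices of $j$. By (4), the mean is therefore at most $6T\,h_v(\mathbf a)/(m-T)$. Adding the three contributions proves the lemma. □

*Proof of Theorem 4.* Suppose otherwise, and take $h$ from Lemma 3. Say that an assignment *contains* the terminals to which it gives value $1$, and *omits* the others. For all $I,J$, choose assignments $\mathbf b_{IJ}$ and $\mathbf c_{IJ}$ that realize the separations (H2) and (H3), with $h(\mathbf b_{IJ})=0$ and $h(\mathbf c_{IJ})\le1$. By submodularity,
$$h(\mathbf c_{IJ}\sqcap\mathbf b_{IJ})+h(\mathbf c_{IJ}\sqcup\mathbf b_{IJ})\le1. \tag{5}$$

**Claim.** *For fixed $I$ and random $J$, we have $\mathbb E\,h(\mathbf c_{IJ}\sqcap\mathbf b_{IJ})>\frac12$.*

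Call an assignment *tight* if it contains $p_{I,0}$, omits $q_{0,\emptyset}$, and has $h\le1$. By (H1) and submodularity, the tight assignments have $h=1$ and form a sublattice. For $j\in[m]$, let $\mathbf a_j$ be the least tight assignment containing $p_{I,j}$. By (H4), it exists and omits $q_{0,J}$ whenever $j\notin J$.

Let $\mathbf r_J$ be the least zero of $h$ containing $\{p_{I,j}:j\in J\}$. Then $\mathbf r_J\sqsubseteq\mathbf b_{IJ}$, and $\mathbf r_J$ increases with $J$.

Use the notation of Lemma 4, and let $1\le|J|\le T$. Both $\mathbf a$ and $\mathbf a^J$ are tight. The assignment $\mathbf a\sqcap\mathbf r_J$ contains some $p_{I,j}$ and omits $q_{0,\emptyset}$, so it has $h\ge1$. Lemma 4 now gives
$$\mathbb E\,h(\mathbf a^J\sqcap\mathbf r_J)\ge1-\gamma>\tfrac12. \tag{6}$$

Write $\mathbf b=\mathbf b_{IJ}$ and $\mathbf c=\mathbf c_{IJ}$. For $j\in[m]\setminus J$, the join $\mathbf a_j\sqcup\mathbf c$ contains $p_{I,0}$ and omits $q_{0,J}$, so it has $h\ge1$. Hence $\mathbf a_j\sqcap\mathbf c$ is tight. It contains $p_{I,j}$, so $\mathbf a_j\sqsubseteq\mathbf c$ by minimality. Thus $\mathbf a^J\sqsubseteq\mathbf c$.

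The join of $\mathbf a^J$ and $\mathbf c\sqcap\mathbf b$ also contains $p_{I,0}$ and omits $q_{0,J}$, so it has $h\ge1=h(\mathbf a^J)$. Submodularity for this pair, followed by (1), gives
$$h(\mathbf c\sqcap\mathbf b)\ge h(\mathbf a^J\sqcap\mathbf b)\ge h(\mathbf a^J\sqcap\mathbf r_J).$$
Together with (6), this proves the claim.

Now reverse all lattice orders and exchange the names $p_{I,j}$ and $q_{j,I}$. This preserves (b) and (H1)–(H3), and it exchanges (H4) with (H5). The claim therefore also gives $\mathbb E\,h(\mathbf c_{IJ}\sqcup\mathbf b_{IJ})>\frac12$ for fixed $J$ and random $I$. Averaging (5) over independent random sets $I,J$ yields a contradiction. □

Theorem 1 and the case $d=1$ give the following.

**Corollary 1.** *There is a finite set $\mathcal F$ of at most binary predicates such that* Max CSP($\mathcal F$) *is tractable, but $\mathcal F$ has no simulation by network gadgets under any encoding of its domain.*

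**Corollary 2.** *There are finite lattices $\mathcal K_1,\mathcal K_2,\dots$ such that $\mathcal K_{t+1}$ simulates every finite set of supermodular predicates on $\mathcal K_t$, but not conversely.*

*Proof.* Start with the two-element lattice. Put $\mathcal K_{t+1}=\mathcal K_t\times\mathcal L_m$, with $m$ chosen for the height of $\mathcal K_t$. Predicates on either factor lift to the product through the projection, so the product simulates both factors. A simulation of the lift of $\mathcal F_m$ by $\mathcal K_t$ would give a simulation of $\mathcal F_m$ itself. □

## 6 A partial converse

The network of [10] has assertions as nodes and implications as arcs. By Theorem 4, the arcs for a constraint cannot in general be fixed in advance. We now show that they can always be chosen once the instance is known.

An *assertion* is **true**, **false**, or a formula $x\sqsupseteq a$. We take unit weights, representing integer weights by repeated constraints.

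**Theorem 5.** *Consider an instance whose predicates are supermodular on a finite lattice $\mathcal L$, and let $\kappa$ be its least deficiency. Each constraint $e$ can be given a set of implications between assertions on its scope so that:*

1. *every assignment falsifies at most one implication of $e$, and none if it satisfies $e$;*
2. *the multidigraph of all these implications has $\kappa$ arc-disjoint paths from* **true** *to* **false**.

*In particular, its minimum cut has size $\kappa$, and every optimal assignment defines a minimum cut.*

The closest result we know is Hoffman's max-flow min-cut theorem for abstract paths [6]. It applies to lattice clutters [7], which correspond to constraints whose violating tuples form an order-convex set. We need no convexity, and our paths lie in an ordinary digraph.

*Proof.* Adjoin a new bottom $\bot$ and a new top $\top$ to the lattice of assignments, and let both satisfy every constraint. This preserves supermodularity. We keep the names $0,1$ for the old extremes. Let $e^\uparrow y$ be the least element above $y$ that satisfies $e$, and define $e^\downarrow t$ dually. Then $e^\uparrow y\sqsubseteq t$ if and only if $y\sqsubseteq e^\downarrow t$.

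An *ascent* is a sequence of *steps* $(e_1,y_0),\dots,(e_r,y_{r-1})$, where $y_0=0$ and $y_s=e_s^\uparrow y_{s-1}$. Its *value* is $y_r$, and it is *complete* if $y_r=\top$. A family of ascents is a *packing* if any two of its steps with the same constraint can be named $(e,y),(e,w)$ so that
$$e^\uparrow w\not\sqsubseteq w\sqcup e^\uparrow y. \tag{7}$$
*Descents* start at $1$ and are defined dually, as are their packings. By the dual of Lemma 1, any two steps $(e,t),(e,t')$ in a packing of descents satisfy
$$u\sqsubseteq t\sqcap t'\ \Longrightarrow\ e^\uparrow u\sqsubseteq t\ \text{ or }\ e^\uparrow u\sqsubseteq t'. \tag{8}$$

**Claim.** *If $k<\kappa$ and there is a packing of $k$ complete descents, then there is a packing of $k+1$ complete ascents.*

We grow $k+1$ ascents while shortening the descents. We arrange them in a tree whose vertices are the ascents and whose edges are the descents. Three invariants are maintained.

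- **(I1)** The ascents form a packing.
- **(I2)** If $(e,y)$ is a step of an ascent and $(e',t)$ is a step of a descent, then $y\sqsubseteq t$. If $e=e'$, then also $e^\uparrow y\sqsubseteq t$.
- **(I3)** The value of a vertex is never $\sqsubseteq$ the value of an incident edge.

Initially the ascents are empty, and any tree will do. Write $(e_\ell,t_\ell)$ for the last step of a non-empty descent $\ell$. Call a vertex *low* if its value is below every $t_\ell$. Its value is then below $t$ for every remaining descending step $(e,t)$. In formulas we identify a vertex with its value.

*Case 1: some vertex $w_1$ is not low.* Root the tree at $w_1$. We build a path $w_1,\ell_1,w_2,\dots,w_i$ away from the root, with $w_j\not\sqsubseteq t_{\ell_j}$ for $j<i$.

While $w_i$ is not low, choose $\ell$ with $w_i\not\sqsubseteq t_\ell$.

- If $\ell$ is not on the path, move its parent end to $w_i$ and extend the path along it.
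- If $\ell=\ell_j$ is on the path, move its child end to $w_i$, delete its last step, and end the round.

Both operations preserve the tree and the invariants.

Suppose instead that we reach a low vertex $w=w_i$. Delete the last step $(e,t)$ of $\ell_{i-1}$, and append $(e,w)$ to $w$. We have $w\sqsubseteq t$, and (I3) gives $e^\uparrow w\not\sqsubseteq t$. So (I3) is preserved. Every earlier ascending step $(e,y)$ has $e^\uparrow y\sqsubseteq t$, so (7) holds. Finally, (I2) follows from lowness and (8).

*Case 2: all vertices are low.* Let $x$ be the join of their values. If $x=\top$, then all descents are empty. All ascents are then complete, by (I3) if $k\ge1$ and trivially if $k=0$, and we stop.

Otherwise $x$ is an assignment, and it violates more than $k$ constraints. Choose a violated constraint $e$ different from every $e_\ell$. Since $e^\uparrow$ preserves joins, some vertex $w$ has $e^\uparrow w\not\sqsubseteq x$. Append $(e,w)$ to it. Every earlier ascending step $(e,y)$ has $w\sqcup e^\uparrow y\sqsubseteq x$, so (7) holds. A step $(e,t)$ of a descent $\ell$ is not its last step, so $w\sqsubseteq t_\ell\sqsubseteq e^\downarrow t$. Thus the invariants are preserved.

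Each round shortens a descent or strictly increases the join of the vertex values. The process therefore ends, which proves the claim.

The claim and its dual give, by induction, a packing of $\kappa$ complete ascents. It remains to extract a path from each ascent $y_0,\dots,y_r$.

Put $t_r=1$ and work backwards. If $y_{s-1}\not\sqsubseteq t_s$, discard step $s$ and put $t_{s-1}=t_s$. Otherwise keep it and put $t_{s-1}=e_s^\downarrow t_s$. Then $y_s\not\sqsubseteq t_s$ for every $s$.

Identify assertions with $0$, $\top$, and the assignments having one non-zero entry. Starting from $u_0=0$, choose assertions $u_s\sqsubseteq y_s$ with $u_s\not\sqsubseteq t_s$ as follows. At a discarded step, put $u_s=u_{s-1}$. At a kept step we have $e_s^\uparrow u_{s-1}\not\sqsubseteq t_s$. Let $u_s=\top$ if $e_s^\uparrow u_{s-1}=\top$, and otherwise let $u_s$ retain one entry of $e_s^\uparrow u_{s-1}$ that is not below the corresponding entry of $t_s$. Give $e_s$ the implication $u_{s-1}\Rightarrow u_s$.

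Its head is an assertion on the scope of $e_s$, because $u_{s-1}\sqsubseteq t_s$. If its tail concerns a variable outside the scope, then $u_s\sqsubseteq e_s^\uparrow0$. In that case replace the tail by **true** and drop the earlier arcs of this path. We obtain statement 2.

Each implication follows from its constraint. Suppose that one assignment falsifies two implications of $e$, coming from steps $(e,y),(e,w)$ that satisfy (7). Let their tails be $y'\sqsubseteq y$ and $w'\sqsubseteq w$. Then $e^\uparrow y'\not\sqsubseteq y'\sqcup w'$. Also $e^\uparrow w'\not\sqsubseteq w$, since the step was kept. Two applications of Lemma 1 give
$$e^\uparrow w\sqsubseteq w\sqcup e^\uparrow w'\sqsubseteq w\sqcup e^\uparrow y'\sqsubseteq w\sqcup e^\uparrow y,$$
contradicting (7). This proves statement 1. □

## 7 Conclusion

Supermodular predicates satisfy an integral max-flow min-cut theorem on every finite lattice, but the network cannot always be assembled from fixed gadgets. Gadgets made of supermodular predicates on lattices of bounded height do not repair this.

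Our lattices are large, and we have not tried to make them small. It would be interesting to characterize the lattices that, like diamonds, are simulated by the two-element lattice. We also leave open whether a single finite tractable language of another kind, for example one with real-valued costs, can simulate all supermodular predicates.
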